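# The Complexity of Belief Matrix Maintenance in Identity Management

Claude

*Autonomous unpublished manuscript*

***Abstract*— A belief matrix for $n$ objects is restored to doubly stochastic form by Sinkhorn scaling after every observation. Earlier analyses bound the cost of one such update. This paper treats a sequence of $T$ events, under two requirements. The first is that every row and column sum stay within $\epsilon$ of 1. For $\epsilon\ge n^{-1/2}$ we give a randomized algorithm whose amortized cost per event, after start-up, is $n/\epsilon$ up to logarithmic factors. This assumes that the events are consistent and that their nonzero probabilities and likelihood ratios are polynomially bounded. Under the online matrix-vector conjecture, the exponent is optimal for every $\epsilon=n^{-\gamma}$ with $0<\gamma\le 1/2$. The second requirement is to stay close to the matrices that exact scaling would produce. We prove that with a fixed number of objects, using only fair pairwise mixing and error-free identity observations, the exact recursion simulates a universal computer. In the worst case, following it to constant accuracy takes $\Omega(T)$ bits of memory, although $\mathcal O(\log T)$ bits suffice for the Bayesian posterior that it approximates. Its long-run behavior is undecidable. We show that it can nevertheless be followed in polynomial time, for any number of objects and any consistent sequence with rational data.**

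## I. Introduction

When tracked objects pass close to each other, their identities may be exchanged, and later sensor readings are needed to sort them out. The belief matrix of Shin, Guibas and Zhao [18] summarizes this uncertainty: $b_{ij}$ is the belief that object $j$ has identity $i$. An encounter mixes two columns. An observation alters one column, after which the matrix is scaled so that its rows and columns again sum to 1.

Balakrishnan, Hwang and Tomlin [2] asked how quickly this can be done, and whether the process maintains the quality of its solution. They pointed out that observations which identify an object with certainty tend to leave a matrix that is only almost scalable, and on such matrices the Sinkhorn iteration is slow. A single update is now well understood. The iteration has error $\mathcal O(1/k)$ after $k$ steps in the almost scalable case [22], and there are strongly polynomial [15], [7] and almost-linear time [6], [4] algorithms.

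Maintenance, however, feeds the output of each update into the next. For example, take three objects with belief matrix

$$\begin{bmatrix}1-b&b&0\\ b&1-b&0\\ 0&0&1\end{bmatrix}.$$

Mix objects 1 and 3, mix objects 3 and 2, observe that object 3 has identity 3, and scale. If $b=0$, nothing changes. If $b=10^{-8}$, five repetitions give $b\approx0.25$ (Section VI). So errors can compound. On the other hand, consecutive matrices differ in only one or two columns, so solving each update from scratch may be wasteful. A bound for one update addresses neither point.

Our results are the following.

- All row and column sums can be kept within $\epsilon$ of 1 at an amortized cost of $n/\epsilon+\sqrt n/\epsilon^2$ per event, up to logarithmic factors. This holds for consistent sequences with polynomially bounded probabilities and likelihood ratios, whether or not the priors are exactly scalable. One Sinkhorn sweep of a dense matrix already costs $n^2$. The term $n/\epsilon$ cannot be improved by a polynomial factor unless the online matrix-vector conjecture fails (Section III).
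- The exact recursion is computationally universal for a fixed number of objects. It can store a constant fraction of its history in doubly exponentially small entries and retrieve it later. This gives the memory lower bound and the undecidability result (Section IV).
- The exact recursion can be followed in polynomial time by working with the logarithms of its entries (Section V).

Later work on identity management changed the representation [19], [11], whereas we keep the original recursion. Boyen and Koller [3] bound the expected error of approximate filters under a contraction hypothesis, which is not assumed here. Entropic regularization has been used for dynamic matching under edge deletions [12], a setting without mixing. The techniques that we borrow are credited where they are used.

## II. Belief Matrices and Sinkhorn Scaling

All belief matrices are $n\times n$, and logarithms are natural unless a base is shown. A *line* is a row or a column. A matrix is *$\epsilon$-balanced* if all its line sums lie in $[1-\epsilon,1+\epsilon]$, where $0<\epsilon\le1/2$. A *scaling* of $A$ is a matrix $D_1AD_2$ with $D_1,D_2$ positive and diagonal.

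### A. The Sinkhorn limit

*Theorem 1 ([21], [2]):* Suppose that $A\ge0$ is positive along some permutation. Then the Sinkhorn iteration converges to a doubly stochastic matrix $\mathcal S(A)$, which minimizes the Kullback-Leibler distance from $A$. Its support consists of the entries that lie on positive permutations of $A$. It is the unique doubly stochastic scaling of the restriction of $A$ to those entries. ∎

In particular, $\mathcal S$ is unchanged by scaling, and it acts separately on the blocks of a block diagonal matrix.

### B. Events and maintenance problems

Write $b_j$ for column $j$. There are two kinds of events.

1) A *mixing* of objects $j,k$ with probability $p$ replaces $b_j,b_k$ by $(1-p)b_j+pb_k$ and $pb_j+(1-p)b_k$. It is *fair* if $p=1/2$.
2) An *observation* of object $j$ with likelihood vector $\lambda\ge0$ multiplies $b_{ij}$ by $\lambda_i$ for every $i$, and then rescales the column to its former sum. It is *identity-type* if $\lambda$ has one nonzero entry.

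*Definition 1:* An *explanation* of a sequence of $T$ events is a list of permutations $\sigma_0,\dots,\sigma_T$, where $\sigma_t(j)$ is the identity of object $j$, with the following properties. The initial matrix $B_0$ is positive along $\sigma_0$. At a mixing, the two identities are either exchanged or kept, and the probability $\pi_t\in\{p,1-p\}$ of that choice is positive. At an observation, the permutation is unchanged and $\lambda_{\sigma_t(j)}>0$. A sequence is *consistent* if it has an explanation.

We consider only consistent sequences. The entries along $\sigma_t$ then stay positive, so all updates are defined.

*Definition 2:* In *maintenance to tolerance $\epsilon$*, $B_0$ is $\epsilon$-balanced. Each event is applied to the current matrix, which must then be replaced by an $\epsilon$-balanced scaling of itself. The matrix may be stored implicitly, and a query asks for one entry to within a factor $1+\epsilon$.

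In *tracking*, $B_0$ is doubly stochastic. The *exact recursion* $B_1,B_2,\dots$ applies $\mathcal S$ after every observation, and the task is to approximate these matrices.

Running the Sinkhorn iteration with a stopping tolerance after every event solves the first problem.

### C. Sensitivity of a single update

We view a support as a bipartite graph on the $2n$ lines. A vector $w$ on its edges is a *gradient* if $w_{ij}=\psi_i-\psi_j$, where $\psi$ assigns a number to each row and each column. A *circulation* is a vector with zero line sums. For matrices with the same support, let $d(A,A')=\max|\log a_{ij}-\log a'_{ij}|$ over that support. The next lemma is a standard cut argument.

*Lemma 1:* Let $w$ be a gradient, and suppose that some circulation $z$ has the same sign as $w-r$ on every edge. Then $\|w\|_\infty\le(2n-1)\|r\|_\infty$. Consequently,

$$d(\mathcal S(A),\mathcal S(A'))\le 2n\,d(A,A').\tag{1}$$

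*Proof:* Suppose that an edge violates the bound. Between the values of $\psi$ at its ends, two consecutive values of $\psi$ differ by more than $\|r\|_\infty$. Let $Z$ be the set of lines above this gap. Then $z>0$ on edges with only their row in $Z$, and $z<0$ on edges with only their column in $Z$. At least one such edge exists. The row sums of $z$ over $Z$ therefore exceed its column sums over $Z$, a contradiction.

For (1), take $z=\mathcal S(A)-\mathcal S(A')$ and $r=\log A'-\log A$ on the common support of the two limits. By Theorem 1, $\log\mathcal S(A)-\log\mathcal S(A')=w-r$ for a gradient $w$. ∎

## III. Maintenance to a Prescribed Tolerance

### A. Kullback-Leibler distance as a potential

The Kullback-Leibler distance from a fixed feasible matrix is a familiar measure of progress for scaling and for learning permutations [1], [8]. We let the reference matrix move with the explanation, so that one potential pays for the whole sequence. Define

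$$\Phi(B,\sigma)=\sum_{i,j}b_{ij}-n-\sum_j\log b_{\sigma(j)j}.$$

This is nonnegative because $x-1-\log x\ge0$. Multiplying a line with sum $s$ by $\alpha$ changes it by

$$\Delta\Phi=s(\alpha-1)-\log\alpha.\tag{2}$$

Events preserve the total mass. At a mixing, each of the two affected entries along the explanation is at least $\pi_t$ times its predecessor. At an observation, the affected entry is multiplied by at least $\lambda_{\sigma_t(j)}/\max_i\lambda_i$. Hence the net decrease of $\Phi$ over all scaling steps is at most

$$H=\Phi(B_0,\sigma_0)+2\sum_{\text{mixings}}\log\frac1{\pi_t}+\sum_{\text{observations}}\log\frac{\max_i\lambda_i}{\lambda_{\sigma_t(j)}}.\tag{3}$$

We call $H$ the *surprise* of the explanation. The algorithms below do not know the explanation.

Identity-type observations contribute nothing to (3). If all nonzero values of $p$, $1-p$ and $\lambda_i/\max\lambda$ are at least $n^{-\mathcal O(1)}$, then $H=\Phi(B_0,\sigma_0)+\mathcal O(T\log n)$. The first term vanishes when $B_0=I$.

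### B. A deterministic algorithm

*Algorithm 1 (Normalization on demand):* After each event, while some line has its sum outside $[1-\epsilon,1+\epsilon]$, divide that line by its sum.

*Proposition 1:* Algorithm 1 makes at most $3H/\epsilon^2$ normalizations and uses $\mathcal O(n^2+nT+nH/\epsilon^2)$ arithmetic operations. Suppose also that $B_0=I$, that exchanges occur with the stated probabilities, and that readings are drawn from finite alphabets with the stated likelihoods. Then the expected number of normalizations is at most $(6\log2)/\epsilon^2$ per mixing, however many observations there are.

*Proof:* By (2), a normalization lowers $\Phi$ by $s-1-\log s\ge\epsilon^2/3$. An event or a normalization costs $\mathcal O(n)$, including the updating and scanning of all line sums.

In the random model, a mixing raises $\Phi$ by at most $2\log2$ in expectation. Let $\lambda_i(y)$ be the probability of reading $y$ given identity $i$, and put $q(y)=\sum_i\lambda_i(y)b_{ij}/\sum_ib_{ij}$. If the true identity is $i$, an observation changes $\Phi$ in expectation by $\sum_y\lambda_i(y)\log(q(y)/\lambda_i(y))\le0$. ∎

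### C. A faster algorithm based on sampling

Algorithm 1 reports every small correction to $n$ other lines. We can instead report it to a random sample of them, and recompute a sum exactly only when its estimate has accumulated too much variance. Sampling differences between exact computations is an idea from variance reduction; see [5].

Let $Q\ge n+T+H+1/\epsilon$ be a known bound. Let $\Lambda$ be an integer that is a sufficiently large constant multiple of $\log Q$, and set $k=\lceil96\Lambda\sqrt n\rceil$.

We store $b_{ij}=z_ic_{ij}z_j$, with one factor $z_v$ for each line, initially 1. For crossing lines $u,v$, write $c_{uv}$ for their common entry. Put

$$C_v=\sum_uc_{uv},\qquad m_v=\sum_uc_{uv}z_u,$$

so that line $v$ has sum $z_vm_v$. Each line keeps an estimate $\hat m_v$, initially exact, and a tree of partial sums of its entries $c_{uv}$. The tree supports sampling and single changes in $\mathcal O(\log n)$ operations.

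To *refresh* $v$ is to recompute $\hat m_v$ exactly. To *flush* $v$ is to multiply its entries $c_{uv}$ by $z_v$, reset $z_v$ to 1, and refresh it. A flush changes neither $B$ nor any other $m_u$.

*Algorithm 2 (Sampled corrections):* At an event, flush the affected columns and update their entries. Add the exact changes to the row estimates and refresh those columns. Then repeat the following until every $z_v\hat m_v$ is within $3\epsilon/4$ of 1.

1) *Push.* If some $z_v\hat m_v>1+3\epsilon/4$, multiply $z_v$ by $1-\epsilon/8$. Otherwise choose $v$ with $z_v\hat m_v<1-3\epsilon/4$ and multiply $z_v$ by $1+\epsilon/8$. Let $\Delta$ be the change in $z_v$.
2) *Sample.* Draw $k$ crossing lines $u$ independently with probabilities $c_{uv}/C_v$. For each draw, add $\Delta C_v/k$ to $\hat m_u$.
3) *Update.* Refresh every line that has been drawn at least $4\Lambda n$ times since its last refresh. Flush $v$ if $z_v\notin[2/3,3/2]$.

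*Theorem 2:* With probability at least $1-1/Q$, Algorithm 2 maintains the matrix to tolerance $\epsilon$ throughout the sequence, using

$$\mathcal O\Big(\Big[n^2+nT+H\Big(\frac n\epsilon+\frac{\sqrt n}{\epsilon^2}\Big)\Big]\log^2Q\Big)$$

arithmetic operations. A query takes constant time.

*Proof:* Suppose first that $|\hat m_v-m_v|\le\epsilon/8$ whenever an estimate is consulted. All factors lie in $[1/2,2]$, so the estimated line sums are correct to within $\epsilon/4$. The matrix is therefore $\epsilon$-balanced when the loop stops, and every push acts on a line with $|s-1|\ge\epsilon/2$. By (2), a push lowers $\Phi$ by at least $\epsilon^2/16-\epsilon^2/64$. So there are at most $22H/\epsilon^2$ pushes.

Sampling costs $\mathcal O(k\log n)$ per push. The refreshes in Step 3 cost $\mathcal O(k/\Lambda)$ per push on average. A flush costs $\mathcal O(n\log n)$, and in Step 3 it follows $\Omega(1/\epsilon)$ pushes of the same line. An event costs $\mathcal O(n\log n)$. Lists of the violating lines are updated in constant time per changed estimate. These costs give the stated bound.

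It remains to control the estimates. Until one fails, all line sums are at most 3. Indeed, this is true just after an event, downward pushes preserve it, and an upward push occurs only when all sums are at most $1+\epsilon$. Hence $C_v\le12$, and each draw adds an amount of magnitude at most $a=3\epsilon/k$.

Fix a line and a period between two of its refreshes. At draw $\tau$, let $a_\tau$ be the amount added, let $p_\tau$ be the conditional probability that this line is drawn, and let $\xi_\tau$ indicate that it is. At the end of each push the error of its estimate is $X=\sum a_\tau(\xi_\tau-p_\tau)$.

Put $\theta=16\Lambda/\epsilon$, so that $\theta a\le1/(2\sqrt n)$. For $x=\pm\theta a_\tau$ we have $e^{x-x^2}\le1+x$. Conditionally on the past, this gives

$$\mathbb E\exp\big(x(\xi_\tau-p_\tau)-\theta^2a^2\xi_\tau\big)\le e^{-xp_\tau}(1+xp_\tau)\le1.$$

Thus $\exp(\pm\theta X-\theta^2a^2\sum\xi_\tau)$ is a nonnegative supermartingale for each sign. Except with probability $2e^{-\Lambda}$, both stay below $e^\Lambda$ throughout the period. When the estimate is consulted, $\sum\xi_\tau<4\Lambda n$, so $\theta|X|\le2\Lambda$ and $|X|\le\epsilon/8$.

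Only $\mathcal O(Q^3)$ periods can begin before the first failure. A union bound completes the proof. ∎

If the data are floating-point numbers of $\log^{\mathcal O(1)}Q$ bits, the same precision suffices for the algorithm. Entries change only by addition and multiplication of positive numbers, so their relative errors accumulate additively, and a rounded normalizing factor is itself a valid scaling.

### D. Optimality of the exponent

Henzinger, Krinninger, Nanongkai and Saranurak [9] showed that the online matrix-vector (OMv) conjecture implies the following. For no $\delta>0$ can a randomized word-RAM algorithm preprocess a Boolean $N\times N$ matrix $M$ in polynomial time, and then decide whether $u^{\mathrm T}Mv>0$ for $N$ pairs of Boolean vectors given online, in total time $\mathcal O(N^{3-\delta})$ with error probability at most $1/3$.

*Theorem 3:* Assume the OMv conjecture. Fix $0<\gamma<1$ and $\delta>0$, and let $\epsilon=n^{-\gamma}$. No bounded-error word-RAM algorithm with polynomial preprocessing maintains a belief matrix to tolerance $\epsilon$ in amortized time $\mathcal O(n^{1-\delta}/\epsilon)$ per event and $\mathcal O(n^{1-\delta})$ per query. This holds even for sequences of observations with polynomially bounded likelihood ratios and $H=\mathcal O(T\log n)$.

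*Proof:* Let $N$ be large, $\ell=\lceil4\log_2N\rceil$ and $n=3N\ell$. Let $\phi$ be a power of two in $[\epsilon\ell^5,2\epsilon\ell^5)$.

*Construction.* Give each of the $2N$ row and column indices $a$ of $M$ a chain of objects $a_1,\dots,a_\ell$. Divide the chains into $G=\Theta(N\phi)$ groups of at most $1/(4\phi)$ chains, and give each group a hub object $h$. All remaining objects have diagonal entry 1 and play no part.

For numbers $f_a\in\{\phi,2\phi\}$, define a doubly stochastic matrix $F(f)$ as follows. Put $f_a$ in positions $(h,a_1),(a_1,a_2),\dots,(a_\ell,h)$, and put $1-f_a$ in the positions $(a_i,a_i)$. Put $1/(2G)$ in every position of the $G\times G$ hub block. Finally add $1/2-\sum f_a$ to position $(h,h)$, where the sum is over the group of $h$.

Let $B_0$ be $F(\phi,\dots,\phi)$ with an additional entry $N^{-3}$ at $(a_\ell,a'_\ell)$ whenever $M_{aa'}=1$. This matrix is $\epsilon$-balanced.

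Put $\rho=2(1-\phi)/(1-2\phi)\in[2,3]$. Raising $f_a$ from $\phi$ to $2\phi$ amounts to multiplying row $a_i$ by $\rho^{-i}$ and column $a_i$ by $2\rho^{i-1}$, for every $i$, and changing two entries of the hub column.

Given $(u,v)$, choose $f_a=2\phi$ exactly for the row indices with $u_a=0$ and the column indices with $v_a=1$. Let $F'$ be $F(f)$ together with the additional entries, scaled by the factors just described. An additional entry of $F'$ is at least $N$ if $u_a=v_{a'}=1$, and at most $N^{-3}$ otherwise.

Observations commute with scaling. So one observation per hub, with likelihood ratios $n^{\mathcal O(1)}$, turns the maintained matrix $B$ into an $\epsilon$-balanced scaling of $F'$. Write $b_e=F'_e\exp(w_e)$, where $w$ is the gradient of $\psi$.

We use a weighted subgraph, the *backbone*. It consists of the hub block, with weights $1/(2G)$, and of the paths $(h,a_1),(a_1,a_1),(a_1,a_2),\dots,(a_\ell,a_\ell)$, with weights $\phi$. These weights are at most the corresponding entries of $F'$. For a set $Z$ of lines, let $\operatorname{vol}Z$ be the sum of their weighted degrees, so that $\operatorname{vol}Z\ge\phi|Z|$.

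Suppose that $Z$ contains $g\le G$ hub lines and meets $P$ chains whose hub row is outside $Z$. The backbone edges leaving $Z$ have weight at least $g/4+\phi P$, while $\operatorname{vol}Z\le2\ell g+4\ell\phi P$. Their weight is therefore at least $\operatorname{vol}Z/(8\ell)$.

*The case $u^{\mathrm T}Mv=0$.* Both $B$ and $F'$ are $\epsilon$-balanced. Take $Z=\{\psi>\theta\}$, with $\theta$ at least the median of $\psi$ over the hub lines. Subtracting column sums from row sums over $Z$ gives

$$\sum_{e\text{ leaving }Z}F'_e\,|\exp(w_e)-1|\le2\epsilon|Z|\le2\ell^{-5}\operatorname{vol}Z.$$

So the backbone edges leaving $Z$ with $|w_e|\ge\ell^{-3}$ have weight at most $4\ell^{-2}\operatorname{vol}Z$. It follows that lowering $\theta$ by $\ell^{-3}$ multiplies $\operatorname{vol}Z$ by at least $1+1/(16\ell)$. For nonempty $Z$ this can happen only $\mathcal O(\ell^2)$ times. The same argument applies below the median, and so $\|w\|_\infty=\mathcal O(1/\ell)$.

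*The case $u^{\mathrm T}Mv>0$.* Some additional entry is at least $N$ in $F'$ and at most 2 in $B$. Its row and column are joined by at most $4\ell+1$ backbone edges, each lying on a chain or in the first hub column. One of these edges has $|w_e|\ge\log(N/2)/(4\ell+1)>1/25$.

Thus $G$ events and $\mathcal O(n)$ queries decide each pair $(u,v)$. The assumed running times would answer all $N$ pairs in time $N^{3-\delta}\log^{\mathcal O(1)}N$, contradicting the conjecture. Finally, the constant identity permutation explains these $T=NG\ge n$ events with surprise $\mathcal O(T\log n)$. ∎

## IV. Computational Universality of the Exact Recursion

In this section all mixings are fair, and every observation *confirms* an object $v$, that is, it reports that object $v$ has identity $v$. Starting from $I$, every such sequence is consistent, since it is explained by no exchange ever occurring.

A *word* is a finite list of these events. The notations $\mathcal O(1)$ and $\asymp$ (equality up to a bounded factor) hide constants that depend only on the word. An object is *idle* if its diagonal entry is 1.

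### A. Links and registers

Confirming all objects outside a set $R$ replaces $B$ by $\mathcal S(B[R])\oplus I$, where $B[R]$ is the principal submatrix. For one confirmation this follows from Theorem 1. For several, observe that $\mathcal S(\mathcal S(A)[R])=\mathcal S(A[R])$ whenever $A$ has a positive diagonal. Indeed, a positive permutation of $A[R]$ extends to one of $A$, so its entries survive the first scaling.

Consider a set of working objects that forms a diagonal block of $B$. Choose a subset $R$ and a set of ordered pairs $(u,v)$ of distinct working objects, called *links*. Give each link its own idle helper from outside the set. The *link word* for these choices has three stages:

1) For each link $(u,v)$, mix $u$ with its helper.
2) For each link $(u,v)$, mix its helper with $v$.
3) Confirm the helpers and the working objects outside $R$.

The helper columns are initially zero on the working rows. The word therefore produces $\mathcal S(A)$ on $R$, where

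$$a_{iv}\asymp b_{iv}+\sum_{\text{links }(u,v)}b_{iu}\qquad(i,v\in R).\tag{4}$$

The confirmed objects become idle, and the other blocks of $B$ are unchanged.

*Definition 3:* A *register* is a pair of objects on which $B$ has the block $\begin{bmatrix}1-b&b\\b&1-b\end{bmatrix}$ with $0<b\le1/2$. Its *value* is $-\log b$, and its *odds* are $t=b/(1-b)$.

A register is erased by confirming its objects. Since scaling preserves cross ratios, the limit of a positive $2\times2$ matrix $A$ has odds $\sqrt{a_{12}a_{21}/(a_{11}a_{22})}$.

We need two special words. The *root word* applies the single link $(1,2)$ to a register on objects 1 and 2. It adds half of column 1 to column 2, up to a common factor, so the new odds satisfy

$$t'^2=t\,\frac{t+1/2}{1+t/2}\in[t/2,\,t].\tag{5}$$

The *seed word* creates a register on idle objects $u,v$. Mix $u$ with a first helper, the first helper with a second, and so on through $r$ helpers. Do the same for $v$ with $r$ other helpers. Then mix the last helper of each chain with the opposite object, and confirm all helpers. The prior on $\{u,v\}$ has diagonal entries $1/4$ and off-diagonal entries $2^{-r-1}$, so the odds are $2^{1-r}$.

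### B. The ring

The next construction performs arithmetic on register values. It rests on the fact that scaling balances exponents along cycles, as in the max-balancing of Schneider and Schneider [17].

Arrange $L\ge28$ objects in a ring, numbered modulo $L$. The *cells* are the sets $\{4c,\dots,4c+3\}$ for $0\le c\le6$. For $1\le i\le k$, where $1\le k\le3$, cell $i-1$ holds a register of value $x_i$ on its two middle objects $u_i$ and $v_i=u_i+1$. All other ring objects are idle. We call cells 3 to 6 *free*. Define $\mu>0$ by

$$(L-k)\mu+\sum_i\min(x_i,\mu)=\sum_ix_i.\tag{6}$$

The left side is strictly increasing in $\mu$, so the solution is unique, and $\mu\ge\sum_ix_i/L$. Put $m_i=\min(x_i,\mu)$. We say that the cell of register $i$ *offers* the number $2x_i-m_i$, and that a free cell offers either $\mu$ or $3\mu$.

*Lemma 2:* Choose disjoint pairs of these cells, and one offer from each chosen cell. There is a word with the following effect for all sufficiently large $x_1,\dots,x_k$. For each pair, with offers $\alpha$ and $\alpha'$, it leaves a register of value $(\alpha+\alpha')/2+\mathcal O(1)$. All other ring objects become idle.

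*Proof:* Apply a link word that retains the whole ring. Its links are $(w,w+1)$ for every $w\notin\{u_1,\dots,u_k\}$, and $(4c,4c+3)$ in each free cell.

Say that an entry has exponent $\alpha$ if it is $\asymp e^{-\alpha}$. By (4), the diagonal entries and the links of the prior have exponent 0. The entries $(u_i,v_i)$, $(v_i,u_i)$ and $(u_i,v_i+1)$ have exponent $x_i$. All other entries are zero.

Conjugation by a positive diagonal matrix preserves the sum of the exponents on every cycle, and can redistribute the sum around the ring arbitrarily. By (6), we can therefore reach a scaling $A'$ of the prior with the following exponents.

| Entry | Exponent |
|---|---|
| ring edge $(u_i,v_i)$ | $m_i$ |
| any other ring edge | $\mu$ |
| reverse edge $(v_i,u_i)$ | $2x_i-m_i$ |
| chord $(u_i,v_i+1)$ | $m_i+\mu$ |
| chord of a free cell | $3\mu$ |

Each edge $e$ lies on a directed cycle on which its exponent $\alpha_e$ is a largest one. For a ring edge of exponent $\mu$, use the ring. For a reverse edge, or a ring edge with $m_i=x_i$, use the two-cycle. For a chord, use the ring shortened by that chord.

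Let $P_e$ be the permutation matrix of this cycle, and put

$$X=I+\sum_e\exp(-\alpha_e)(P_e-I).$$

For large inputs, $X$ is doubly stochastic with diagonal entries at least $1/2$. The choice of cycles gives $\exp(-\alpha_e)\le X_e\le L^2\exp(-\alpha_e)$. Hence $d(A',X)=\mathcal O(1)$. Since $\mathcal S(X)=X$, (1) shows that $\mathcal S(A')$ has the exponents in the table and diagonal entries $\asymp1$.

Every offer is now the exponent of an edge $(i,j)$: the reverse edge of a register, or one of the two edges leaving the first object of a free cell. In each case row $i$ is supported inside its own cell.

For each chosen pair of edges $(i,j),(i',j')$, take the links $(j,i')$ and $(j',i)$. Apply one link word with all these links, retaining only the objects $i,i'$ of each pair. By (4), the prior splits into $2\times2$ blocks with diagonal entries $\asymp1$ and off-diagonal exponents $\alpha,\alpha'$. The cross-ratio formula finishes the proof. ∎

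### C. Piecewise linear maps

We call a map *piecewise linear* if each coordinate is formed from the inputs by rational linear combinations and maxima. Such a map is Lipschitz and positively homogeneous.

*Proposition 2:* Let $K$ be a compact subset of the open positive orthant, and let $F$ be piecewise linear with all coordinates positive on $K$. Prescribe the locations of the input and output registers. Given enough idle objects, there is a word that transforms input values $x\in UK$ into output values $F(x)+\mathcal O(1)$, for all sufficiently large $U$. It leaves every other object that it uses idle.

*Proof:* We build four instructions from Lemma 2. In the last three, $x$ and $y$ have a bounded ratio, and $L$ is chosen large in terms of that bound.

1) *Rational multiples, copies and moves.* With one input, $\mu=x/L$. The four free cells give two registers of value $x/L$, on idle objects of our choice. The offers $2x-\mu$ and $3\mu$ give $(1+1/L)x$. Every positive rational is a product of factors $1/28$ and $(L+1)/L$ with $L\ge28$. So we can multiply by any positive rational, and hence also copy and move registers.
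2) *Sums.* With inputs $x,y$ we have $\mu=(x+y)/L$, which two free cells deliver.
3) *Differences.* With inputs $x,x,y$ we have $\mu=(2x+y)/L$, and the first two cells give $2x-\mu=((2L-2)x-y)/L$. A rational multiple of this is $x-y/(2L-2)$. Repeating $2L-2$ times gives $x-y$, provided that $x-y$ is at least a fixed positive multiple of $x$. The intermediate values lie between $x-y$ and $x$, so their ratio bound does not depend on $L$.
4) *Maxima.* With inputs $x$ and $(L-1)y$, substitution in (6) shows that $\mu=y+\max(x-y,0)/L$. Hence $\max(x,y)=L\mu-(L-1)y$.

Now evaluate the expression for $F$, storing each intermediate quantity $g$ as $g+cx_1$. Here $c$ is an integer large enough to make all these quantities positive on $K$. To form a linear combination of stored values, add its positive terms first and then subtract the others. At the end remove the offsets, erase the work registers and move the outputs into place.

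Every value that occurs lies between two fixed positive multiples of $U$, so all instructions apply when $U$ is large. There are finitely many instructions, each is Lipschitz, and each adds an error $\mathcal O(1)$. ∎

### D. Simulation of a two-stack machine

A *two-stack machine* has finitely many states, including a start state and a halting state, and two binary stacks. A step reads the state and the top of each stack, or notes that the stack is empty. It then changes state and pushes, pops or leaves each stack. The input is pushed onto the first stack. These machines simulate Turing machines [10].

Piecewise linear maps are known to simulate such machines [13], and we use the stack encoding of Siegelmann and Sontag [20]. The difficulty here is that every word makes an additive error. We overcome it by increasing the scale faster than the stacks can magnify errors.

*Theorem 4:* For every two-stack machine there are a number of objects $n$ and words $V,W_0,W_1,W$ with the following property. For an input $s_1\cdots s_k$, run the exact recursion from $B_0=I$ along

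$$V\;W_{s_1}\cdots W_{s_k}\;W\,W\,W\cdots.$$

1) After $W_{s_k}$, every off-diagonal entry is at most $\exp(-8^k)$.
2) If the machine does not halt, then $b_{12}\le1/100$ at the end of every copy of $W$.
3) If it halts after $\tau$ steps, then $b_{12}\ge1/5$ at the end of one of the first $\mathcal O(k+\tau+1)$ copies of $W$.

*Proof:* Number the states by nonnegative integers, with start state 0. Encode a stack $\beta_1\cdots\beta_h$, listed from the top, by $\sum_i(2\beta_i+1)4^{-i}$. The code is 0 for the empty stack, lies in $[1/4,1/2)$ if the top is 0, and lies in $[3/4,1)$ if the top is 1. Pushing $\beta$ is the map $y\mapsto(y+2\beta+1)/4$, and popping $\beta$ is its inverse.

Four registers of values $U$ and $U(2+y_i)$, $i=0,1,2$, represent a point $y$ at scale $U$. Here $y_0$ approximates the state, and $y_1,y_2$ approximate the stack codes. Enlarge the state numbers and the three ranges of codes by $1/16$ on each side. Taking closures and products gives finitely many disjoint boxes, and the box containing $y$ determines the next step.

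*The words.* On each box we prescribe $(U,y)\mapsto(\kappa U,G(y))$.

- On a non-halting box, $\kappa=16$. The map $G$ sets $y_0$ to the next state and applies the two stack operations.
- On a halting box, $\kappa=1/2$. The map $G$ is constant, equal to the halting state with empty stacks.

We also prescribe a fifth output of value $\kappa U$ on objects 1 and 2, which we call the *display*.

On the cone over a box $J$, each output is a positive linear function $f_J$ of the four register values. For a large integer $c$, the function $\max_J\big(f_J-cU\operatorname{dist}_\infty(y,J)\big)$ is piecewise linear and agrees with $f_J$ on each cone. So Proposition 2 applies.

Let $W$ consist of confirming objects 1 and 2, then the word from Proposition 2, and then $r$ root words on the display. We choose $r$ below. Define $W_\beta$ in the same way, but without a display: it uses $\kappa=16$, sets the state to 0 and pushes $\beta$ onto the first stack.

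There are constants $C$ and $U_*\ge16C$ such that, whenever $U\ge U_*$ and $y$ lies in a box, each of these words gives

$$|U'-\kappa U|\le C,\qquad\|y'-G(y)\|_\infty\le C/U.\tag{7}$$

We may also assume that the display, before the root words, has a value within $C$ of $U'$.

By (5), $r$ root words take odds $t$ to odds between $\frac12(2t)^{2^{-r}}$ and $t^{2^{-r}}$. Choose $r$ so that a display of value at most $U_*+C$ ends with $b_{12}\ge1/5$. Then choose $U_{\min}\ge256C+U_*+1$ so that a display of value at least $U_{\min}$ ends with $b_{12}\le1/100$.

The word $V$ consists of a seed word and a word for the map $x\mapsto(x,2x,2x,2x)$. With a long enough seed, it yields a scale $U_0\ge U_{\min}$ and a point with $\|y\|_\infty\le1/32$. Let $n$ be the number of objects used by these words. Additional idle objects affect none of the constants.

*Before halting.* Call each later word a round. By (7), the scale after $t$ rounds satisfies $8^tU_0\le U_t\le17^tU_0$ as long as the simulation is correct and has not yet used a halting box.

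Let a stack have height $h_t\le t$, and let its coordinate have error $e_t$. An exact push divides the error by 4, and an exact pop multiplies it by 4. Both therefore preserve $4^{h_t}|e_t|$. By (7),

$$4^{h_t}|e_t|\le\frac1{32}+\sum_{j<t}\frac{4^{j+1}C}{8^jU_0}\le\frac1{32}+\frac{8C}{U_0}\le\frac1{16}.$$

The error in $y_0$ is at most $C/U_0$ after each round. By induction the point stays in the correct box. This proves the first two claims.

*After halting.* The map $G$ is now constant. While $U\ge U_*$, (7) keeps the point in a halting box and gives $U'\le3U/4$. After $\mathcal O(k+\tau+1)$ more rounds, a round ends with $U'<U_*$ for the first time. Its display has value at most $U_*+C$ before the root words, and so $b_{12}\ge1/5$ after them. ∎

### E. Consequences for tracking

*Corollary 1:* There is a fixed $n$ for which the following hold on sequences of fair mixings and confirmations starting from $I$.

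1) Consider a one-pass algorithm that, on every sequence of length $T$, reports all values of $b_{12}$ to within $1/20$ with probability at least $2/3$. It needs $\Omega(T)$ bits of memory. The Bayesian posterior marginals can be reported to within $1/T$ using $\mathcal O(\log T)$ bits.
2) There are two reachable belief matrices that differ entrywise by at most $\exp(-2^{\Omega(T)})$, and a common continuation of at most $T$ events after which they differ by at least $0.19$.
3) There is a fixed word $W$ for which the following is undecidable: given a finite prefix followed by $WWW\cdots$, is $b_{12}\ge1/5$ at the end of some copy of $W$? This remains so under the promise that otherwise $b_{12}\le1/100$ at the end of every copy.

*Proof:* Take a machine whose input encodes a string $s\in\{0,1\}^k$ followed by an index $j\le k$ in unary. It halts in $\mathcal O(k)$ steps if the $j$th bit of $s$ from the end is 1, and loops otherwise. By Theorem 4, tracking $T=\mathcal O(k)$ events reveals that bit.

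The memory of the algorithm after $s$ has been loaded is thus a one-way message from which any requested bit of $s$ can be recovered with probability $2/3$. Such a message needs $\Omega(k)$ bits [14].

The unnormalized Bayesian weights of the $n!$ permutations are updated only by averaging and by setting to zero. Each is 0 or lies in $[2^{-T},1]$. Relative errors accumulate additively under these operations, so $\mathcal O(\log T)$ floating-point bits per weight suffice.

For the second claim, load two different strings and continue with an index at which they differ. For the third, take a machine with an undecidable halting problem. Adding idle objects gives one value of $n$ for all three claims. ∎

## V. Complexity Analysis for Tracking

Corollary 1 shows that polynomially many digits of absolute accuracy per update do not guarantee tracking. We therefore store the logarithms of the entries. These can be exponentially large, so we need a scaling method whose cost is polynomial in their bit length.

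Let $A$ be given by its support and by rational logarithms. Using bipartite matching, delete the entries that lie on no positive permutation. Averaging one permutation through each remaining entry gives a doubly stochastic matrix $X_0$ with the same support and nonzero entries at least $n^{-2}$. Products, powers and exponentials of matrices are entrywise in this section.

### A. Complexity of a Newton iteration

Let $F$ have this support. Write $\mathcal S(F)=Fe^{g}$, where $g$ is a gradient, and suppose that $\rho=\|g\|_\infty\le1$. The Newton step finds the gradient $w$ for which $F(1+w)$ has unit line sums, and replaces $F$ by $Fe^w$.

Put $r=e^g-1-g$, so that $\|r\|_\infty\le\rho^2$. Then $F(w-g-r)$ is a circulation, and Lemma 1 bounds $w-g$. If a gradient within $\zeta$ of $w$ is used, the new error satisfies

$$\rho'\le2n\rho^2+\zeta.\tag{8}$$

To compute $w$, take a maximum-weight spanning forest of $F$, and use the values of $w$ on its edges as unknowns. Deleting a forest edge $e$ splits its tree in two. Subtract the column constraints from the row constraints on the side containing the row of $e$, and divide by $F_e$. This gives

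$$\sum_{e'\text{ crossing}}\pm\frac{F_{e'}}{F_e}(1+w_{e'})=\frac{\nu_e}{F_e},\tag{9}$$

where $\nu_e$ is an integer. These equations are equivalent to the line constraints. By the choice of forest, every ratio on the left is at most 1. Since $\mathcal S(F)$ satisfies the constraints and $\rho\le1$, we also have $|\nu_e|/F_e\le3n^2$.

The system is well conditioned. Suppose that its linear part maps a gradient $w$ to a vector $r$, and extend $r$ by zero outside the forest. Then $F(w-r)$ has zero signed sum on every one of these cuts, so it is a circulation. Lemma 1 gives $\|w\|_\infty\le2n\|r\|_\infty$.

It therefore suffices to evaluate the coefficients of (9) to absolute accuracy $\zeta/n^{\mathcal O(1)}$. This takes time polynomial in $n$, in $\log(1/\zeta)$ and in the bit length of $\log F$. We round the forest values to a dyadic grid and extend them exactly to a gradient, so that the step is an exact scaling.

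### B. Number of outer iterations

We lower a temperature gradually, as is common in entropic optimal transport [16]. Put $\rho_0=1/(100n)$, and maintain the invariant $d(F,\mathcal S(F))\le\rho_0$. By (8), one Newton step restores it from any error up to $3\rho_0$. We use two kinds of moves.

The first multiplies $F$ by $e^r$, where $\|r\|_\infty\le\rho_0/(2n+1)$. By (1), the error is then at most $2\rho_0$.

The second replaces $F$ by $F^{1+h}$, where $h=\rho_0/(6n^2)$. To analyze it, use Birkhoff's theorem to write $B=\mathcal S(F)=\sum_k\alpha_kP_k$ as a convex combination of at most $n^2$ permutation matrices. Put

$$X=\sum_k\alpha_k^{1+h}P_k\Big/\sum_k\alpha_k^{1+h}.$$

For any subset of the indices, $\sum\alpha_k^{1+h}$ lies between $n^{-2h}(\sum\alpha_k)^{1+h}$ and $(\sum\alpha_k)^{1+h}$. Hence $d(B^{1+h},X)\le2h\log n$. Now $X$ is doubly stochastic, and $F^{1+h}$ is a scaling of $B^{1+h}$. By (1), the error after the move is at most

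$$(1+h)\rho_0+(2n+1)\,2h\log n\le3\rho_0.$$

*Algorithm 3 (Scaling from logarithms):* Let $J\ge0$ be the least integer for which $\theta=(1+h)^{-J}$ satisfies $\|\theta\log A\|_\infty\le1$. Start from $F=X_0$, and follow every move by a Newton step.

1) Use equal moves of the first kind whose product is $A^\theta/X_0$.
2) Make $J$ moves of the second kind.
3) Make $\mathcal O(\log(1/\eta))$ further Newton steps with $\zeta=\min(\eta,\rho_0)/4$.

After Step 2, $F$ is a scaling of $A$, so by (8) the output satisfies $d(F,\mathcal S(A))\le\eta$. The number of moves is $n^{\mathcal O(1)}\log(2+\|\log A\|_\infty)$. Each move adds polynomially many bits to the stored logarithms, so the whole computation takes polynomial time.

### C. Total complexity of tracking

*Theorem 5:* Let $B_0$ and a consistent sequence of $T$ events be given by rational numbers of at most $\beta$ bits. The supports of $B_1,\dots,B_T$ can be found exactly, and the logarithms of their positive entries to within $\epsilon$, in a number of bit operations polynomial in $n$, $T$, $\beta$ and $\log(1/\epsilon)$.

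*Proof:* Supports are updated exactly by Theorem 1. Apply each event to the stored logarithms with error at most $\eta$. The column normalization can be omitted, since $\mathcal S$ ignores it. After an observation, run Algorithm 3 to accuracy $\eta$.

Mixing, multiplication by likelihoods and deletion of entries do not increase $d$. By (1), the errors satisfy

$$e_t\le2n(e_{t-1}+\eta)+\eta,\qquad e_0\le\eta.$$

Thus $e_t\le(4n+1)^t\eta$, and we take $\eta=\epsilon(4n+1)^{-T}$.

Applying (1) to $A$ and $X_0$ gives $\|\log\mathcal S(A)\|_\infty\le2n\|\log A\|_\infty+\mathcal O(n\log n)$. So the integer parts of all logarithms have $\mathcal O(T\log n+\log\beta)$ bits. We round the logarithms between events, within the error allowance above. Every call to Algorithm 3 then has an input of polynomial size. ∎

### D. Discussion of the two problems

Rescaling from scratch with the almost-linear algorithms [6], [4] costs $n^{2+o(1)}$ per observation on dense matrices of moderate numerical range. Doing so once every $\epsilon n$ observations controls only the average error of the line sums. Algorithm 2 controls every line after every event. For $n^{-1}<\epsilon<n^{-1/2}$, a gap remains between Theorems 2 and 3.

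For tracking, the memory bound in Corollary 1 is tight, since the whole history fits in $\mathcal O(T)$ bits. The maximum-flow test of [2] predicts the convergence behavior of one update. By Corollary 1, no algorithm can predict whether a periodic sequence of updates will eventually confuse two objects.

## VI. Examples

The three events of Section I form the root word. Iterating (5) from odds $10^{-8}$, a number equal to the stopping tolerance in the example of [2], gives the following values.

| Repetitions | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Odds | $7.1\times10^{-5}$ | $5.9\times10^{-3}$ | $0.055$ | $0.17$ | $0.33$ |

The last value corresponds to $b_{12}\approx0.25$. Even from odds $10^{-300}$, ten repetitions give $b_{12}>1/5$. The Bayesian posterior is the same after each repetition, because finding identity 3 on object 3 proves that neither exchange took place.

For the positive results, take $n=10^4$ objects with known initial identities, and let $\epsilon=0.1$. In the random model of Proposition 1, the expected number of line normalizations is at most 416 per mixing. A single Sinkhorn sweep performs 20,000.

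## VII. Conclusions

We have studied belief matrix maintenance over whole sequences of events. On consistent sequences with polynomially bounded data, the sum constraints can be held to a tolerance $\epsilon\ge n^{-1/2}$ in about $n/\epsilon$ amortized operations per event. For polynomially small tolerances in this range, the exponent is optimal under the OMv conjecture. The exact recursion can be followed in polynomial time, but it is computationally universal, and in the worst case it needs memory linear in the length of the history.

The universality construction uses error-free observations and specially chosen sequences. We do not know whether the memory lower bound persists with noisy sensors, or for typical sequences drawn from the model.
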